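# Prophet Secretary with Two Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

The original algorithm for the prophet secretary problem multiplies a fixed decreasing sequence by one number and uses the products as thresholds. We ask how many numbers such a rule needs in order to compete with fully informed algorithms. Our thresholds are non-adaptive and common to all items. They have the form $f+s\,g(t)$, where $t$ is the arrival time, the curve $g$ is universal, and only $f$ and $s$ depend on the distributions.

- **Two numbers suffice for i.i.d. values.** One universal curve attains the optimal Hill–Kertz ratio $\beta\approx0.7454$ up to $O(1/n)$ on $n$ nonnegative i.i.d. values. More generally, it attains $\beta-O(1/N)$ if every distribution occurs at least $N$ times.
- **One number does not.** Multiples of a nonincreasing curve stay a constant below $\beta$ for all large $n$, however the multiplier is computed from the distribution.
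- **A straight line is $0.71$-competitive** for arbitrary independent nonnegative values, up to an arbitrarily small loss if there are atoms. The best previous ratio for common non-adaptive thresholds was $0.6902$. No non-adaptive rule, even with a separate threshold function for each item, exceeds $0.7223$.

For atomless costs in the minimization variant, a line selects an item with probability $0.71$ and, conditioned on selecting, pays at most the expected minimum.

## 1 Introduction

Stopping rules are useful in online markets largely because they can be run as posted prices. The simplest dynamic price is a markdown schedule. It is announced in advance, applies to every customer, and falls over time. A seller would like to use one schedule in every market, adjusting only a few parameters. We study how much such a seller loses.

**Prophet Inequality.** An algorithm sees independent nonnegative values one at a time and may keep one. Its benchmark is the expected maximum. In a fixed order the optimal ratio is $1/2$ [16], and one threshold attains it [20]. For $n$ i.i.d. values the optimal ratio tends to the Hill–Kertz constant $\beta\approx0.7454$ [13, 15]. The algorithm of Correa et al. [5] attains $\beta$ using a whole range of quantiles of the distribution.

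**Prophet Secretary.** Esfandiari, Hajiaghayi, Liaghat and Monemizadeh [9] let non-identical values arrive in random order. They proved that thresholds $\alpha_k\cdot\mathrm{OPT}$, with universal coefficients $\alpha_k$, give a ratio tending to $1-1/e$. They stressed that this rule needs only one number about the distributions. The strongest later guarantees use the distributions in full and treat items differently. This leaves a basic question: *can a universal schedule with a few parameters be optimal, and how many parameters does it need?*

### 1.1 Further Related Work

**Full information.** The $1-1/e$ bound was improved in [2, 6, 4], and no algorithm exceeds $0.7235$ [11]. Jiang, Li, Tang and Wu [14] showed that the optimal non-adaptive ratio lies in $(0.7221,0.7223)$. Their algorithm has a separate threshold function for each item. They prove $1/\sqrt2$ analytically and $0.7221$ with computer assistance. The optimal adaptive ratio is characterized in [21]. When every distribution is repeated many times, distribution-dependent thresholds approach $\beta$ [1, 18].

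**Common thresholds and limited information.** Ehsani et al. [8] gave a continuous-time version of the rule of [9]. Quantiles of the maximum give $0.669$ [6] and $0.6724$ [12]. The closest work to ours is by Feng, Jin, Wu and Xiang [10], who scale a universal curve by $\mathrm{OPT}$. They obtain $0.6902$ in general and $0.7419$ for i.i.d. values. For their class they prove upper bounds of $0.694451$ and $0.74197$, respectively. Li [17] reaches $0.70$ with an adaptive rule that knows only $\mathrm{OPT}$.

**Minimization.** If an item must be selected, no constant ratio is possible even for i.i.d. costs [9]. Known remedies restrict the distributions [19] or allow several choices [3].

## 2 Our Contributions

Let $X_1,\dots,X_n$, with $n\ge2$, be independent and integrable. Write $M=\max_iX_i$ and $\mathrm{OPT}=\mathbb E M$. Item $i$ arrives at an independent uniform time $t_i\in[0,1]$. A *curve* is a $C^1$ function $g$ on $[0,1]$ with $g(1)=0$ and $g'\le-1$.

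> **Algorithm Markdown$(g)$**
>
> **Input:** A floor $f\in\mathbb R$ and a scale $s>0$.
>
> 1. Set $\theta(t)=f+s\,g(t)$.
> 2. Accept the first item with $X_i>\theta(t_i)$.

Let $\mathrm{ALG}$ be the accepted value, or $0$ if there is none. In the discrete model of [9], one samples and sorts the times beforehand. The thresholds then become $f+s\alpha_k$, where the random sequence $\alpha_k=g(t_{(k)})$ does not depend on the distributions.

Our first two theorems show that, for rules of this form, two numbers are sufficient and necessary to reach $\beta$.

**Theorem 1.** *There are a curve $g_*$ and a constant $C$ with the following property. If the values are nonnegative and every distribution occurs at least $N$ times, then for some $f,s$, Markdown$(g_*)$ has $\mathbb E\,\mathrm{ALG}\ge(\beta-C/N)\mathrm{OPT}$. For i.i.d. values one may take $N=n$.*

**Theorem 2.** *There is $\varepsilon>0$ such that the following holds for all large $n$. For every nonincreasing $\alpha:[0,1]\to[0,\infty)$, there is an instance of $n$ nonnegative i.i.d. values on which the thresholds $c\,\alpha(t)$ earn less than $(\beta-\varepsilon)\mathrm{OPT}$ for every $c\ge0$. The same holds for thresholds $c\,\alpha(k/n)$ at step $k$.*

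Theorem 2 rules out every choice of multiplier, not only $\mathrm{OPT}$. For non-identical distributions, the simplest curve comes within $0.013$ of the best non-adaptive ratio.

**Theorem 3.** *Let $g(t)=1-t$, and allow the $X_i$ to be real-valued. For every $\varepsilon>0$ there are $f,s$ such that Markdown$(g)$ accepts with probability exactly $0.71$ and*
$$\mathbb E\,\mathrm{ALG}\ge0.71\cdot\mathrm{OPT}-\varepsilon .$$
*If the distributions are atomless, this holds with $\varepsilon=0$.*

This improves on the guarantees of [10] and [17] for rules that ignore identities. Unlike those rules, ours uses numbers that are not determined by $\mathrm{OPT}$. It does not beat the item-dependent thresholds of [14].

Applying Theorem 3 to the negated values gives a positive result for minimization.

**Corollary 4.** *For independent, integrable, atomless costs, some linearly increasing threshold selects an item with probability $0.71$. Conditioned on selection, the expected cost is at most $\mathbb E\min_iX_i$.*

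To aim for ratio $\rho$, we choose $f$ and $s$ so that *the acceptance probability and the mean stopping time both equal $\rho$*. The same two identities hold at the fixed point of [14], which equalizes the selection probabilities of all values of all items. We impose only these two identities, so some value levels may be underserved. We must show that the deficits cancel. Theorem 1 does this through a Hardy inequality. Theorem 3 bounds the probability that exactly one eligible item has arrived. Both proofs end with a short numerical check of explicit one-variable functions.

## 3 Preliminaries

Let $\sigma_i=\inf\{t:X_i>\theta(t)\}$, with $\sigma_i=1$ if there is no such $t$. Item $i$ is *eligible* if $t_i>\sigma_i$. Define
$$a_i(t)=\Pr[X_i>\theta(t)],\qquad A_i(t)=\int_0^ta_i=\mathbb E(t-\sigma_i)_+,\qquad P(t)=\prod_i(1-a_i(t)),$$
$$S(t)=\prod_i(1-A_i(t)),\qquad S_{-i}(t)=\prod_{j\ne i}(1-A_j(t)),\qquad Y(t)=\int_t^1S .$$
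Thus $S(t)$ is the probability that nothing is accepted by time $t$. It is log-concave, since each $A_i$ is convex.

For a target $\rho$, write $\delta=1-\rho$. Call $(f,s)$ *calibrated* if $S(1)=\delta$ and $Y(0)=\rho$. The next proposition is the usual level-by-level comparison, as in [6, 10].

**Proposition 5.** *If $S(1)=\delta$ and $Y(0)\ge\rho$, then*
$$\mathbb E\,\mathrm{ALG}-\rho\,\mathrm{OPT}\ge s\int_0^1|g'|\,G,\qquad G(t)=\delta-S(t)+\sum_ia_i(t)\int_t^1S_{-i}+\rho P(t)\ \ge-1 .$$

*Proof.* Let $H(x)$ be the probability of accepting a value above $x$. Then $\mathbb E\,\mathrm{ALG}=\rho f+\int_f^\infty H$, while $\mathrm{OPT}\le f+\int_f^\infty\Pr[M>x]\,dx$. For $x\ge\theta(0)$,
$$H(x)=\sum_i\Pr[X_i>x]\int_0^1S_{-i}\ge\rho\Pr[M>x].$$
For $x=\theta(t)$, separating acceptances before and after $t$ gives $H(x)=1-S(t)+\sum_ia_i(t)\int_t^1S_{-i}$. Hence $H(x)-\rho\Pr[M>x]=G(t)$. Integrate over $x$. ∎

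**Proposition 6.** *Let $\rho\in[0.71,0.75]$. Either a calibrated pair exists, or for every $\varepsilon>0$ some pair has $S(1)=\delta$ and $\mathbb E\,\mathrm{ALG}\ge\rho\,\mathrm{OPT}-\varepsilon$. For atomless distributions a calibrated pair exists.*

*Proof.* Each $\sigma_i$ is continuous in $(f,s)$ and nondecreasing in $f$. So for every $s$, some $f$ gives $S(1)=\prod_i\mathbb E\sigma_i=\delta$. By monotonicity, all such $f$ give the same $\sigma_i$ almost surely. They are also bounded when $s$ ranges over a compact subset of $(0,\infty)$. Therefore $Y(0)$ is a continuous function of $s$.

As $s\to\infty$, all $\sigma_i$ converge in probability to $\sigma=\delta^{1/n}\ge\sqrt\delta$. By log-concavity, the limit of $Y(0)$ is at least
$$\sigma+(1-\sigma)\sqrt\delta\ge2\sqrt\delta-\delta\ge\rho,$$
and the first bound is strict. If no pair is calibrated, then $Y(0)>\rho$ for all $s$. Proposition 5 then bounds the loss by $s\,g(0)$, and we let $s\to0$.

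For atomless distributions, $\Pr[0<\sigma_i<1]\to0$ as $s\to0$. Then $S$ is within $o(1)$ of the convex function $\prod_i(1-tA_i(1))$. So $Y(0)\le(1+\delta)/2+o(1)<\rho$, and an intermediate $s$ is calibrated. ∎

**The Hill–Kertz curve.** In Sections 4 and 5 we take $\rho=\beta=0.74544\ldots$ and $\delta=1-\beta$. Put
$$\Phi(x)=\delta+x+x\ln(\beta/x).$$
Kertz's equation for $\beta$ [15] is $\int_0^\beta dx/\Phi(x)=1$. Hence the solution of $y'=-\Phi(y)$ with $y(0)=\beta$ has $y(1)=0$. Define
$$\lambda(t)=\ln\frac{\beta}{y(t)},\qquad w(t)=\frac1{\Phi(y(t))},\qquad g_*(t)=\int_t^1w .$$
Then $\lambda$ is increasing, $w'=\lambda w$, $w(0)=1$ and $w(1)=1/\delta$. Also $\delta(1-t)\le y(t)\le1-t\le g_*(t)$.

## 4 One Number Cannot Reach the Hill–Kertz Constant

We use two instances. The classical worst case forces the curve to be $g_*$. A small shift of that instance then defeats every multiple of $g_*$. In this section $g=g_*$.

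Let $\nu$ be the measure on $(0,g(0))$ whose tail $\Lambda(x)=\nu((x,\infty))$ satisfies $\Lambda(g(t))=\lambda(t)$. Set $\Lambda(x)=\infty$ for $x\le0$. The density of $\nu$ at $x=g(t)$ is $\Phi(y)^2/y\ge\delta^2/x$.

For $f\ge0$, the i.i.d. instance $I^n_f$ is as follows. With probability $n^{-3/2}$ a value equals $f+\sqrt n$. Otherwise it equals $f+Z$, where $\Pr[Z>x]=\min\{1,\Lambda(x)/n\}$. Since $\int_0^1w(\delta+y)=1-\int_0^1w'y=\beta$, we have
$$\mathrm{OPT}\to f+1+\int_0^1w\,(1-y/\beta)=f+g(0)/\beta. \tag{1}$$

For a nonincreasing $\varphi:[0,1]\to[-\infty,\infty]$, let $t_\varphi=\sup\{t:\varphi(t)>0\}$, with $\sup\emptyset=0$. Define
$$S_\varphi(t)=\exp\Big(-\int_0^t\Lambda(\varphi)\Big),\qquad V(\varphi)=\int_0^{t_\varphi}S_\varphi(t)\Big(1+\int_{x>\varphi(t)}x\,d\nu\Big)dt .$$
Suppose nonincreasing functions $\varphi_n$ converge pointwise to $\varphi$ on $(0,1)$, and use the thresholds $f+\varphi_n$ on $I^n_f$. In either arrival model, the survival probability tends to $S_\varphi(t)$ before $t_\varphi$ and to $0$ after it. The reward in excess of $f$ accrues at a uniformly bounded rate. Dominated convergence therefore gives
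$$V(\varphi_n)\to V(\varphi),\qquad \limsup\mathbb E\,\mathrm{ALG}\le f+V(\varphi). \tag{2}$$

Note that $-g'(t)=w(t)=1+\int(x-g(t))_+\,d\nu$. Differentiating $S_\varphi g$ and integrating over $[0,t_\varphi]$ yields
$$g(0)-V(\varphi)=S_\varphi(t_\varphi)\,g(t_\varphi)+\int_0^{t_\varphi}S_\varphi(t)\,R(t)\,dt. \tag{3}$$
Here $R(t)$ is the integral of $|x-g(t)|\,d\nu$ over the interval between $\varphi(t)$ and $g(t)$. In particular $V(\varphi)\le g(0)$, with equality only if $\varphi=g$ on $(0,1)$.

**Lemma 7.** *There is $f>0$ such that $V(cg-f)<g(0)-\delta f$ for all $c\in[0,\infty]$.*

*Proof.* Otherwise there are violating pairs $(f,c)$ with $f\to0$. By (2) and the equality case of (3), $c\to1$. Put $\varphi=cg-f$, $\gamma=|c-1|$ and $\zeta=f+\gamma g(0)$. We bound the two terms of (3).

Whenever $0<\varphi(t)<g(0)$, define $t'$ by $g(t')=\varphi(t)$. Then $|t-t'|\le\zeta$, and
$$\frac{dt}{dt'}=\frac{w(t')}{c\,w(t)}\le\frac{e^{\zeta\lambda(t')}}c .$$
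Since $e^{\lambda(t')}\le1/(\delta(1-t'))$,
$$\int_0^{t_\varphi}\Lambda(\varphi)\le\frac1c\int_0^1\lambda e^{\zeta\lambda}=\ln\frac1\delta+O(\zeta).$$
As $g(t_\varphi)=f/c$, the first term of (3) is at least $\delta f-O(f^2+f\gamma)$.

For the second term, keep only times with $4f\le g(t)\le g(0)/2$. There $g/2\le\varphi\le2g$ and $S_\varphi\ge\delta/2$. The density bound gives $R\ge\delta^2(\varphi-g)^2/(4g)$. Substituting $x=g(t)$, the second term is at least
$$\frac{\delta^4}8\int_{4f}^{g(0)/2}\frac{((c-1)x-f)^2}x\,dx\ \ge\ c_1\Big(f^2\ln\frac1f+\gamma^2\Big)-O(f^2+f\gamma)$$
for a constant $c_1>0$. For small $f$ the two terms sum to more than $\delta f$, a contradiction. ∎

**Proof of Theorem 2.** Fix $f$ from Lemma 7. If the theorem fails, then along some sequence $n\to\infty$ there are $\alpha_n,c_n,c_n'$ such that $c_n\alpha_n$ has ratio at least $\beta-o(1)$ on $I_0^n$, and $c_n'\alpha_n$ does so on $I_f^n$.

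By Helly's selection theorem, we may assume that $c_n\alpha_n$ converges pointwise. By (1)–(3), its limit is $g$ on $(0,1)$. Pass to a further subsequence with $c_n'/c_n\to c\in[0,\infty]$. On $I_f^n$ we get
$$\limsup\mathbb E\,\mathrm{ALG}\le f+V(cg-f)<g(0)+\beta f=\beta\lim\mathrm{OPT},$$
a contradiction. ∎

## 5 Two Numbers Reach the Hill–Kertz Constant

Fix a pair calibrated for $g_*$ and $\beta$. We compare $Y$ with the reference solution $y$. Write
$$r=\frac Yy,\qquad \kappa=\begin{cases}3/2&r\ge1,\\ 1&r<1,\end{cases}\qquad u=(1+\kappa S)(r-1).$$
Also let $k(u)=(1+u)\ln(1+u)-u$, $q(x)=x\ln(\beta/x)$ and $\Gamma(x)=\Phi(x)^2/q(x)$.

**Lemma 8.** *At every $t\in(0,1)$, we have $u\ge-1$ and $k(u)\le\kappa\,(r-1)^2\,\Gamma(y)$.*

*Proof.* Write $x=y(t)$, $M_+=(\beta-x)/t$ and $M_-=x/(1-t)$. These are the averages of the decreasing function $\Phi(y(\cdot))$ over $[0,t]$ and $[t,1]$. Both are at most $1$ and increase with $x$. Log-concavity of $S$ gives
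$$\beta-Y\ge t\sqrt S,\qquad \frac Y{1-t}\ge\frac{S-\delta}{\ln(S/\delta)}\ge\max\{\sqrt{S\delta},\,b(S)\}, \tag{4}$$
where $b(S)=0.155+0.389S$. The bound by $b$ holds because the logarithmic mean is concave in $S$ and exceeds $b$ at $S=\delta$ and $S=1$.

*Case $r\ge1$.* By (4), $S\le M_+^2$. Since $k(u)\le u^2/2$ for $u\ge0$,
$$k(u)\le\kappa(r-1)^2\,\Omega_+,\qquad \Omega_+=\tfrac13\big(1+\tfrac32M_+^2\big)^2 .$$

*Case $r<1$.* By (4), $r\ge\sqrt S/2$. Hence $1+u=(1+S)r-S\ge0$. The inequality $\ln z\le2(z-1)/(z+1)$ for $z\le1$ gives $k(u)\le u^2/(2+u)$. Moreover $2+u\ge2r\ge2b(S)/M_-$.

The function $(1+S)^2/b(S)$ increases on $[\delta,1]$, and $b(S)\le M_-$. With $\bar S=\min\{1,b^{-1}(M_-)\}$, we obtain
$$k(u)\le(r-1)^2\,\Omega_-,\qquad \Omega_-=\frac{(1+\bar S)^2M_-}{2b(\bar S)} .$$

It remains to show $\Omega_\pm\le\Gamma$. Both $\Omega_\pm$ increase with $x$. The derivative of $\Gamma$ has the sign of $x(\lambda^2+1)-\delta(\lambda-1)$, where $\lambda=\ln(\beta/x)$. This expression increases with $x$ and is positive at $0.06$. So $\Gamma$ increases on $[0.06,\beta)$.

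The function $1.192\sqrt q-q$ is concave in $x$. At $x=0.05$ its value is below $0.3031$ and its slope lies in $[1.05,1.06]$. It is therefore at most $\delta+x$ on $(0,0.06]$. Thus $\Gamma\ge1.192^2>1.42$ everywhere.

In the table below, $\Omega_\pm$ are rounded up and $\Gamma$ is rounded down. The row $1-t=\int_0^xdz/\Phi(z)$ is accurate to $10^{-4}$. Its integrand is convex, so midpoint and trapezoid sums bracket it.

| $x$ | .08 | .10 | .12 | .14 | .17 | .20 | .24 | .32 | .40 | $\beta$ |
|---|---|---|---|---|---|---|---|---|---|---|
| $1-t$ | .2051 | .2425 | .2773 | .3100 | .3560 | .3990 | .4529 | .5520 | .6434 | 1 |
| $\Omega_+$ | 1.41 | 1.46 | 1.51 | 1.55 | 1.62 | 1.67 | 1.74 | 1.85 | 1.94 | 2.09 |
| $\Omega_-$ | 1.29 | 1.39 | 1.48 | 1.56 | 1.68 | 1.79 | 1.93 | 2.14 | 2.29 | 2.75 |
| $\Gamma$ | 1.47 | 1.53 | 1.60 | 1.68 | 1.81 | 1.95 | 2.15 | 2.63 | 3.27 | $\infty$ |

In the first column $\Omega_\pm\le1.42$. In each later column, $\Omega_\pm$ is at most the preceding entry of $\Gamma$. Monotonicity finishes the proof. ∎

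**Lemma 9.** *With $h=-S'/S$,*
$$J:=\int_0^1w\,\big(\delta-S+hY+\beta e^{-h}\big)\,dt\ge0 .$$

*Proof.* Put $E=Y-y$, $z=\kappa E$ and $v=Y+Sz=y(1+u)$. The functions $E$ and $z$ are Lipschitz and vanish at $0$ and $1$. By Lemma 8, $v\ge0$.

Convexity of the exponential gives $\beta e^{-h}\ge v+v\ln(\beta/v)-vh$. So the integrand of $J$ is at least $w(\Phi(v)-S+zS')$. We have
$$\Phi(v)=\Phi(y)+\lambda(v-y)-y\,k(u),\qquad E'=\Phi(y)-S,\qquad w'=\lambda w .$$
This lower bound therefore equals $(wE)'+z\,(wS)'-w\,y\,k(u)$. Integrating by parts and using $wS=1-wE'$,
$$J\ge\int_0^1\kappa\,w\,(E')^2\,dt-\int_0^1w\,y\,k(u)\,dt .$$
Now change variables to $x=y(t)$ and apply Lemma 8:
$$J\ge\int_0^\beta\kappa\Big(E_x^2-\frac{E^2}{x\,q(x)}\Big)dx .$$
Since $q''=-1/x$, we can use the classical ground-state identity behind Hardy's inequality:
$$E_x^2-\frac{E^2}{xq}=\Big(E_x-\frac{q'}qE\Big)^2+\Big(\frac{q'}qE^2\Big)_x .$$
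Apply it separately to the positive and negative parts of $E$. They are Lipschitz in $x$ and vanish at both ends, so the boundary terms vanish. Hence $J\ge0$. ∎

**Proof of Theorem 1.** We may assume $\mathrm{OPT}>0$ and, by enlarging $C$, that $N\ge10$. By Proposition 6 it suffices to treat a calibrated pair.

We have $h=\sum_ia_i/(1-A_i)$ and $\int_t^1S_{-i}\ge Y(t)/(1-A_i(t))$. Hence $G\ge\delta-S+hY+\beta P$. Let $a=\sum_ia_i\le h$. Repetition gives $a_i\le a/N$. Telescoping the product,
$$e^{-h}-P\le e^{-a}-P\le\sum_i\frac{a_i^2}2e^{1-a}\le\frac{a^2e^{1-a}}{2N}\le\frac1N .$$
Proposition 5 and Lemma 9 now give $\mathbb E\,\mathrm{ALG}\ge\beta\,\mathrm{OPT}-s\,g_*(0)/N$.

It remains to bound $s$. Let $t_0$ be the first time with $\theta(t_0)\le s/20$, or $1$ if there is none. The threshold is negative after $t_0+1/20$, so $\delta\le(t_0+1/20)^n$. As $n\ge10$, this gives $t_0>0.82$. By Markov's inequality,
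$$\beta=Y(0)\ge0.82\,S(t_0)\ge0.82\,(1-20\,\mathrm{OPT}/s).$$
Thus $s\le250\,\mathrm{OPT}$. ∎

## 6 A 0.71-Competitive Ratio Using a Straight Line

Now $g(t)=1-t$, $\rho=0.71$ and $\delta=0.29$. By Proposition 6 it suffices to treat a calibrated pair.

Let $m_i=\mathbb E\sigma_i$, so that $\prod_im_i=\delta$. Number the items so that $m=m_1$ is the smallest. Put
$$\mu=\mathbb E\min_i\sigma_i=\int_0^1P,\qquad \xi=\mu-\delta\ge0,\qquad Q(t)=\sum_iA_i(t)S_{-i}(t).$$
Here $Q(t)$ is the probability that exactly one eligible item arrives by time $t$. By Fubini's theorem, $\int_0^1G=1-2\rho+\int_0^1Q+\rho\mu$. So Theorem 3 follows from Proposition 5 once we prove
$$\int_0^1Q+0.71\,\xi\ge0.2141. \tag{5}$$

For a fixed $t\in(0,1)$, let $p_i=A_i(t)/t$, $\pi=\prod_i(1-p_i)$ and $\ell=\ln(1/\pi)$. Since $1-p_i=\mathbb E\min(\sigma_i,t)/t\ge m_i$, we have $\pi\ge\delta$. We first bound $\pi$ from above, and then bound $Q$ in terms of $\pi$.

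**Lemma 10.** *We have $t(1-\pi)\ge t-\mu$. If $t<m'\le m$ and $m'<1$, then also*
$$t(1-\pi)\ge t\Big(1-\frac\delta{m'}\Big)-\xi\,\frac{1-t}{1-m'} .$$

*Proof.* Let $z_i=(1-p_i)/m_i\in[1,1/m]$ and $\phi(z)=(1-tz)/(1-t)$. Then $\mathbb E(\sigma_i-t)_+=(1-t)\,m_i\,\phi(z_i)$.

The minimum of numbers in $[0,1]$ is at least their product. Apply this to the numbers $\min(\sigma_i,t)/t$ and to the numbers $(\sigma_i-t)_+/(1-t)$. By independence,
$$\frac\mu\delta\ge t\prod_iz_i+(1-t)\prod_i\phi(z_i). \tag{6}$$
Since $\prod_iz_i=\pi/\delta$, dropping the last term proves the first claim.

For the second, write $\prod_iz_i=zz'$ with $z=1/m'$. The claim is immediate if $z'\le1$, so assume $z'>1$. We show that
$$\prod_i\phi(z_i)\ge\phi(z)\phi(z'). \tag{7}$$
This is trivial if $\phi(z')\le0$. Otherwise we use that $\ln\phi(e^x)$ is concave in $x$ and vanishes at $0$. Consequently, merging two arguments into their product cannot increase $\prod\phi$. Neither can moving two arguments apart with their product fixed. Merge $z_1,z_2,\dots$ as long as the product stays below $z$. Top it up to $z$ from the next factor, and merge everything left over into $z'$. This proves (7).

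Substituting (7) into (6) gives
$$\frac\xi\delta\ge\frac{t(z-1)(z'-1)}{1-t}.$$
Rearranging with $\pi=\delta z'/m'$ proves the claim. ∎

Let $\eta(x)=xe^{-x}$, and let
$$\psi(A)=\int_0^A\frac{a\,da}{(1-a)^2}=\frac A{1-A}+\ln(1-A).$$
The next proof splits variables until they become Poisson, a device also used in [18, 12].

**Lemma 11.**

(a) *If $t\ge1/2$, then $Q(t)\ge\eta(t\ell)+\delta^t(2-1/t)\,\psi((t-m)_+)$.*

(b) *If $t\le1/2$ and $\omega\le\min\{t(1-\pi),\,0.52t\}$, then $Q(t)\ge0.975\,\omega$.*

*Proof.* $Q(t)$ is the probability of exactly one success in independent trials with probabilities $tp_i$.

(a) Replace some $p_i$ by $p',p''$ with $(1-p')(1-p'')=1-p_i$. The probability that this item contributes exactly one success changes by $t(1-2t)p'p''\le0$. The probability that it contributes none changes by $-t(1-t)p'p''\le0$. So $Q(t)$ does not increase.

Splitting all items except the first indefinitely gives $Q(t)\ge F(A_1(t))$, where
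$$F(A)=e^{-tb}\big(A+(1-A)tb\big),\qquad b=\ell+\ln(1-A/t).$$
We have $F(0)=\eta(t\ell)$. On $[0,A_1(t)]$ we have $b\ge0$, and so
$$F'(A)=\frac{e^{-tb}A\,\big(2t-1+t(1-t)b\big)}{t-A}\ge\delta^t\Big(2-\frac1t\Big)\frac A{(1-A)^2}.$$
This uses $\pi\ge\delta$, $(1-A/t)^t\le1-A$ and $t-A\le t(1-A)$. Finally, $A_1(t)\ge(t-m)_+$ by Jensen's inequality.

(b) Let $K$ be a sum of independent Bernoulli$(p_i)$ variables. The splitting argument with parameter $1/2$ gives
$$Q(t)/t=\mathbb E[K(1-t)^{K-1}]\ge\mathbb E[K2^{1-K}]\ge\ell e^{-\ell/2}.$$
We may assume $\omega>0$. Put $\ell_0=-\ln(1-\omega/t)$, so $\ell_0\le\min\{\ell,0.734\}$. Since $\ell<2$,
$$Q(t)\ge t\ell_0e^{-\ell_0/2}=\omega\,\frac{\ell_0/2}{\sinh(\ell_0/2)}\ge0.975\,\omega.\qquad∎$$

**Proof of Theorem 3.** We prove (5), treating the two halves of the time interval separately.

*The second half.* By Lemma 10, $t\ell$ lies between $x=t\,(\ln(t/\mu))_+$ and $t\ln(1/\delta)$. The log-concave function $\delta^t(2-1/t)$ exceeds $0.24$ at both ends of $[0.7,1]$. Since $\eta$ is unimodal, Lemma 11(a) gives
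$$\int_{1/2}^1Q\ge L(\mu)+\Psi(m),$$
where
$$L(\mu)=\int_{1/2}^1\min\Big\{\eta(x),\,\eta\big(t\ln\tfrac1\delta\big)\Big\}dt,\qquad \Psi(m)=0.24\int_{0.7}^1\psi((t-m)_+)\,dt .$$
The function $\Psi$ is nonnegative, convex and nonincreasing. It can be evaluated from $\int_0^A\psi=-(2-A)\ln(1-A)-2A$.

For $t\ge1/2$ and $\mu<t$,
$$\partial_\mu\eta(x)=-(1-x)e^{x(1-t)/t}\ge-1,\qquad \partial_t^2\eta(x)=e^{-x}\Big((x-2)(\partial_tx)^2+\frac{1-x}t\Big)\le0 .$$
The second inequality uses $\partial_tx\ge1$. The derivative $\partial_\mu\eta(x)$ decreases with $\mu$. Hence $L$ has slope at least $-1/2$ everywhere and is concave on $[0.29,0.4]$. On that range its integrand is also concave in $t$, so trapezoid sums are lower bounds. The integrand, rounded down, is:

| $t$ | .5 | .6 | .7 | .8 | .9 | 1 |
|---|---|---|---|---|---|---|
| $\mu=0.29$ | .2074 | .2820 | .3328 | .3604 | .3656 | .3589 |
| $\mu=0.40$ | .0997 | .1907 | .2647 | .3184 | .3517 | .3589 |

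Thus $L(0.29)\ge0.1623$ and $L(0.4)\ge0.1354$.

*The case $\mu\ge0.4$.* Use Lemma 11(b) with $\omega=t-\mu$. The left side of (5) is at least
$$L(\mu)+\tfrac{0.975}2\big(\tfrac12-\mu\big)_+^2+0.71(\mu-0.29).$$
This expression increases for $\mu\ge0.4$ and exceeds $0.218$ at $\mu=0.4$.

*The case $\mu\le0.4$.* Concavity gives $L(\mu)\ge0.1623-0.245\,\xi$. It therefore suffices to show
$$\int_0^{1/2}Q+0.465\,\xi+\Psi(m)\ge0.0518. \tag{8}$$

Suppose first that $m\ge1/2$. Choose $m'\in[0.5,0.6]$ with $m'\le m$. Integrating Lemmas 10 and 11(b) over $[a,1/2]$ gives $\int_0^{1/2}Q\ge B-D\xi$, where
$$B=0.975\Big(1-\frac\delta{m'}\Big)\frac{1/4-a^2}2,\qquad D=0.975\,\frac{(1-a)^2-1/4}{2(1-m')} .$$
The following choices prove (8).

| Range of $m$ | $m'$ | $a$ | $D\le$ | $B\ge$ | $\Psi(m)\ge$ |
|---|---|---|---|---|---|
| $[0.50,0.55]$ | .50 | .150 | .461 | .0465 | .0062 |
| $[0.55,0.60]$ | .55 | .180 | .458 | .0501 | .0041 |
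| $[0.60,1]$ | .60 | .206 | .464 | .0522 | 0 |

Finally, suppose $m\le1/2$. Use the second bound of Lemma 10 with $m'=m$ on $[0.15,m]$, and the first bound on $[m,1/2]$. In both, the coefficient of $\xi$ has absolute value at most $2(1-t)$. The total loss from $\xi$ is thus at most $0.461\,\xi$. The left side of (8) is therefore at least
$$T(m)=0.975\Big(0.145\,m+\frac{0.0032625}m-0.03125\Big)+\Psi(m).$$
The function $T$ is convex, with $T(0.4)>0.0523$ and $|T'(0.4)|<0.002$. Hence $T>0.052$ on $[0.29,0.5]$. This proves (8), and with it the theorem. ∎
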